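\documentclass[a4paper,11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\eofex}{\hfill$\blacksquare$}
\newcommand{\size}{\mathrm{size}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dnf}{\mathrm{dnf}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{How Short Can a Contrast Be? The Complexity of Approximating Contrastive Explanations in CNF}
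\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study the five propositional explanation problems of Geibinger, Jaakkola, Kuusisto, Liu and Vilander, with explanations in conjunctive normal form. Deciding whether an explanation of size at most $k$ exists is $\Sigma_2^p$-complete for unary $k$, also in the two cases that they left open. For binary $k$ we show that all five problems are $\NEXP$-complete. Our main result concerns approximating the least size. For inputs of length $N$ with $n$ proposition symbols, and for every fixed $0<\varepsilon<1$, this is $\NEXP$-hard within a factor $\Omega(n/\log n)$, possible in $\PSPACE$ within a factor $n$, still $\PSPACE$-hard within $2^{N^{1-\varepsilon}}$, and possible in the polynomial hierarchy within $2^{\varepsilon n}$. For the global problem with two CNF-formulas as input, the $\PSPACE$ lower bound is unchanged and $\NEXP$-hardness holds within $N^{\gamma}$ for some $\gamma>0$.
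\end{abstract}

\section{Introduction}

An explanation of a classifier is useful only if it is short enough to be read. It is therefore natural to ask how long the best explanation is before attempting to produce it. In this work, we study the complexity of this question for \emph{contrastive explanations}, which say why one outcome occurred rather than another.

We work in the framework of Geibinger et al.~\cite{source}. There an explanation is a triple $(\theta,\theta',\chi)$, where $\theta\land\chi$ accounts for one outcome, $\theta'\land\chi$ accounts for the other, and the total size is to be minimized. In the propositional case, the output formulas are required to be in conjunctive normal form (CNF). The framework has five problems. The complexity theorems of \cite{source} state that three of them are $\Sigma_2^p$-complete, as are simplified versions of the two counterfactual problems. The counterfactual problems themselves are left open.

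These theorems concern the existence of a solution of size at most $k$, and they do not specify how $k$ is written. The choice matters, since a shortest explanation in CNF can be exponentially longer than the input. For unary $k$, a short argument extends $\Sigma_2^p$-completeness to all five problems. For binary $k$, we show that all five are $\NEXP$-complete. With CNF outputs, the upper bounds of \cite{source} must thus be read with $k$ in unary, unless $\NEXP=\Sigma_2^p$.

We then ask how much is gained by settling for an estimate of the least size. Let the input have length $N$ and contain $n$ proposition symbols. We find three ranges. Up to a factor of order $n/\log n$, approximation is $\NEXP$-complete. From the factor $n$ all the way to $2^{N^{1-\varepsilon}}$, it is $\PSPACE$-complete. At the factor $2^{\varepsilon n}$, it falls into the polynomial hierarchy $\PH$. Both boundaries are nearly sharp: the first lower bound cannot be raised to $n$ unless $\NEXP=\PSPACE$, and the second cannot be raised to $2^{\varepsilon N}$ unless $\PSPACE=\PH$. The precise statement is Theorem~\ref{thm:main}.

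The hardness does not depend on deeply nested inputs. Already the global contrast between two CNF-formulas is $\NEXP$-hard to approximate within some polynomial factor and $\PSPACE$-hard to approximate within $2^{N^{1-\varepsilon}}$. We obtain this by proving the same two bounds for the size of a smallest DNF equivalent to a given CNF. The key step is Lemma~\ref{lem:cnf}. It embeds an exponentially large covering problem into the implicants of a small CNF at a known additive cost, and then makes that cost harmless by taking a product.

\paragraph{\textbf{Related Work}}

Umans~\cite{umans01} proved that minimizing a given DNF is $\Sigma_2^p$-complete, and $\Sigma_2^p$-hardness of approximation within polynomial factors was shown in \cite{umans99,dick}. Minimization of unrestricted formulas is $\Sigma_2^p$-complete under Turing reductions by Buchfuhrer and Umans~\cite{bu}, and under many-one reductions by a recent note of Jaakkola~\cite{jaakkola}. In these problems the input is itself a solution, so exponential optima do not arise. Closer to our setting, Goldsmith, Hagen and Mundhenk~\cite{ghm} showed that comparing the DNF size of a \emph{monotone} formula with a binary bound is $\mathsf{PP}$-complete.

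For functions given by truth tables, hardness of approximating DNF size was proved by Allender et al.~\cite{allender} and Feldman~\cite{feldman}. Khot and Saket~\cite{ks} reached the factor $n^{1-\varepsilon}$ for $n$ variables, assuming that $\NP$ has no quasipolynomial algorithms. Theorem~\ref{thm:linear} is an exponential-scale counterpart of their result. Like them, we reduce from a constraint problem in which a variable may receive several labels, an approach to set cover that goes back to Lund and Yannakakis~\cite{ly}. Removing don't-care points at an additive cost is an idea of Gimpel~\cite{gimpel}, and outweighing that cost by replication is used in \cite{allender,feldman}. Replication does not keep a formula in CNF, which is why we need Lemma~\ref{lem:cnf}. The inequalities for products of covering problems used in that lemma are classical; see Lov\'asz~\cite{lovasz}.

Our $\PSPACE$ lower bound uses Shen's version~\cite{shen} of Shamir's interactive proof~\cite{shamir}. That interactive proofs can stay sound against a linear relaxation was shown by Ito, Kobayashi and Matsumoto~\cite{ikm} for no-signaling provers. For the upper bounds, we follow Fortnow et al.~\cite{fiku} in running a parallel linear programming algorithm on a succinct instance, and we adapt a distributed algorithm of Kuhn and Wattenhofer~\cite{kw}.

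\section{Preliminaries}

The \textbf{size} of a propositional formula is its number of occurrences of proposition symbols. A \textbf{clause} is a disjunction and a \textbf{term} a conjunction of literals over distinct symbols; we treat both as sets. A CNF is a conjunction of clauses and a DNF is a disjunction of terms. The empty clause $\bot$ and the empty CNF $\top$ have size $0$. A finite set of formulas is identified with its conjunction. Logarithms are in base $2$, and $[t]=\{1,\dots,t\}$.

An \textbf{implicant} of $F$ is a term that entails $F$. We often use the following observation: if an implicant of $F$ is true at an assignment $s$, and flipping a symbol in $s$ falsifies $F$, then the implicant mentions that symbol. We write $\dnf(F)$ for the least size of a DNF equivalent to $F$. This is also the least size of a CNF equivalent to $\neg F$.

In a set cover instance, a \textbf{fractional cover} gives nonnegative weights to the sets so that each element receives total weight at least $1$. We write $\cov$ for the least cardinality of a cover and $\cov^*$ for the least total weight of a fractional cover. In particular, $\cov(F)$ and $\cov^*(F)$ refer to covering the models of $F$ by implicants.

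Besides the $\PSPACE$-completeness of quantified Boolean formulas, we use the following known results.

\begin{fact}[\cite{umans01}]\label{fact:umans}
Given a DNF $F$ and $k\le\size(F)$, deciding whether $\dnf(F)\le k$ is $\Sigma_2^p$-complete.
\end{fact}

\begin{fact}[\cite{bfl,almss,bghsv}]\label{fact:pcp}
Every language in $\NEXP$ has a randomized polynomial-time verifier that reads a constant number of bits of a proof nonadaptively. For a member, some proof is always accepted. For a nonmember, every proof is accepted with probability at most $1/2$.
\end{fact}

\begin{fact}[\cite{raz}]\label{fact:raz}
If a two-prover one-round game with $q$-bit answers has value at most $1-\delta$, where $\delta>0$, then its $u$-fold parallel repetition has value at most $2^{-\kappa u}$, where $\kappa>0$ depends only on $q$ and $\delta$.
\end{fact}

\begin{fact}\label{fact:lp}
Consider a feasible set cover instance with positive costs and universe $U\neq\emptyset$. \textbf{(a)} The least cost of a cover is at most $1+\ln|U|$ times the least cost of a fractional cover \cite{lovasz,chvatal}. \textbf{(b)} The least cost of a fractional cover can be approximated within any fixed factor greater than $1$ in $\mathsf{NC}$, and hence in polylogarithmic space \cite{ln}.
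\end{fact}

\begin{fact}[\cite{stockmeyer}, relativized]\label{fact:count}
Let $X_z$ be sets of strings of length polynomial in $|z|$, and suppose that the relation $x\in X_z$ is in $\PH$. Then an integer $\#X_z$ with $|X_z|/2\le\#X_z\le|X_z|$ can be computed from $z$ in deterministic polynomial time with an oracle in $\PH$.
\end{fact}

\section{Contrastive Explanations of Bounded Size}

In this section we recall the problems of \cite{source} and state our main theorem. We then relate the problems to DNF size.

\subsection{The Problems}

\begin{definition}[\cite{source}]\label{def:problems}
Let $\varphi,\psi$ be formulas and $S,S'$ finite sets of formulas. A \textbf{solution} consists of CNF-formulas over the symbols of the input, subject to the following conditions.
\begin{enumerate}
\item \textbf{Contrastive explanation}, with input $(S,S',\varphi,\psi)$:\\
$S\vDash\theta\land\chi\vDash\varphi\land\neg\psi$ and $S'\vDash\theta'\land\chi\vDash\neg\varphi\land\psi$.
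\item \textbf{Global contrastive explanation}, with input $(\varphi,\psi)$:\\
$\theta\land\chi\equiv\varphi\land\neg\psi$ and $\theta'\land\chi\equiv\neg\varphi\land\psi$.
\item \textbf{Minimal separator}, with input $(\varphi,\psi)$:\\
$\varphi\vDash\theta$ and $\psi\vDash\neg\theta$.
\item \textbf{Counterfactual contrastive explanation}, with input $(S,\varphi,\psi)$:\\
$S\vDash\theta\land\chi\vDash\varphi\land\neg\psi$ and $\theta'\land\chi\vDash\neg\varphi\land\psi$, and $\theta'\land\chi$ is satisfiable iff $S$ is.
\item \textbf{Counterfactual difference}: as in 4, but with $S\equiv\theta\land\chi$.
\end{enumerate}
The size of a solution is $\size(\theta)+\size(\theta')+\size(\chi)$, or $\size(\theta)$ in problem~3. We write $\opt$ for the least size of a solution, with $\opt=\infty$ if there is none.
\end{definition}

In \cite{source}, ties between smallest triples are broken by maximizing $\size(\chi)$. This has no effect on $\opt$. Throughout, $N$ is the length of the input formulas in bits and $n\ge2$ is the number of symbols in them. We call an input \textbf{flat} if each of its formulas is a CNF or a DNF and, in the case of the global problem, both formulas are CNFs.

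\begin{definition}
The \textbf{decision problem} asks, given an input and a natural number $k$, whether $\opt\le k$. In the \textbf{$\rho$-gap problem}, $k$ is given in binary, and the task is to accept if $\opt\le k$ and to reject if $\opt>\rho k$. Here $\rho$ may depend on $n$ and $N$, and values below $1$ are read as $1$.
\end{definition}

A gap problem is in a complexity class if some language in the class performs this task. Hardness refers to deterministic polynomial-time many-one reductions that produce only instances of these two kinds.

\begin{theorem}\label{thm:main}
There are constants $c,\gamma>0$ such that the following hold for each of the five problems of Definition~\ref{def:problems} and every fixed $0<\varepsilon<1$.
\begin{enumerate}
\item The decision problem is $\Sigma_2^p$-complete for unary $k$ and $\NEXP$-complete for binary $k$.
\item The $(cn/\log n)$-gap problem is $\NEXP$-complete. So is the $N^\gamma$-gap problem on flat inputs of length polynomial in $n$, for a suitable fixed polynomial.
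\item The $n$-gap problem is in $\PSPACE$. The $2^{N^{1-\varepsilon}}$-gap problem is $\PSPACE$-hard, even on flat inputs.
\item The $2^{\varepsilon n}$-gap problem is in $\PH$, at a level depending on $\varepsilon$.
\end{enumerate}
\end{theorem}

The unary case and membership in $\NEXP$ are Theorem~\ref{thm:unary}. The remaining lower bounds are Theorems~\ref{thm:flat}, \ref{thm:linear} and~\ref{thm:pspace}, and the remaining upper bounds are Theorems~\ref{thm:inpspace} and~\ref{thm:inph}.

\subsection{Link to DNF Size}

A single construction transfers lower bounds for $\dnf$ to all five problems.

\begin{lemma}\label{lem:transfer}
For each of the five problems, a formula $F$ can be transformed in polynomial time into an input with at most one new symbol and
\[\dnf(F)\le\opt\le\dnf(F)+2.\]
For the separator problem $\opt=\dnf(F)$. For the other problems $\opt=\dnf(F)+2$ unless $F$ is valid. The length grows by at most a logarithmic factor, and if $F$ is a CNF, then the input is flat.
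\end{lemma}
\begin{proof}
For the separator problem take $(\neg F,F)$, whose solutions are the CNFs equivalent to $\neg F$. For the others, let $p$ be a new symbol and put
\[\varphi:=p,\qquad \psi:=\neg p\lor F,\qquad S:=\{p,\neg F\},\qquad S':=\{\neg p\}.\]
If $F$ is a CNF, we write $\neg F$ as a DNF, and we write $\psi$ as a CNF by adding $\neg p$ to every clause. Note that $S\equiv\varphi\land\neg\psi$ and $S'\equiv\neg\varphi\land\psi$. Let $\theta$ be the conjunction of $p$ and a smallest CNF for $\neg F$. Then $(\theta,\neg p,\top)$ is a solution of size $\dnf(F)+2$, except in the counterfactual problems with $F$ valid, where $(\top,\top,\bot)$ is a solution.

If $F$ is valid, then $\dnf(F)=0$ and we are done. Otherwise, in every solution $\theta\land\chi\equiv p\land\neg F$ is satisfiable, and $\theta'\land\chi$ is satisfiable and entails $\neg p$. A satisfiable CNF that entails a literal contains that literal, so both $p$ and $\neg p$ occur in the solution. Substituting $\top$ for $p$ in $\theta\land\chi$ gives a CNF for $\neg F$. Hence there are at least $\dnf(F)$ occurrences of other symbols.
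\end{proof}

\begin{example}
The CNF $F=\bigwedge_{i\le m}(a_i\lor b_i)$ has $2^m$ minimal models, each of which needs its own term of size $m$. Thus the smallest global contrast between $p$ and $\bigwedge_{i\le m}(\neg p\lor a_i\lor b_i)$ has size $m2^m+2$.\eofex
\end{example}

\begin{theorem}\label{thm:unary}
All five decision problems are $\Sigma_2^p$-complete for unary $k$, and they are in $\NEXP$ for binary $k$.
\end{theorem}
\begin{proof}
For unary $k$, guess CNFs of total size at most $k$ and check the entailments universally. In the counterfactual problems, either guess models of both $S$ and $\theta'\land\chi$, or check universally that neither has one. Hardness follows from Fact~\ref{fact:umans} and Lemma~\ref{lem:transfer}: we have $\dnf(F)\le k$ iff $\opt\le k$ for the separator problem, and iff $\opt\le k+2$ for the others. For binary $k$, guess the CNFs, which have at most $3^n$ clauses each, and check all conditions with truth tables.
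\end{proof}

\begin{remark}
If the outputs may be arbitrary formulas, then every solvable input has a solution of size $O(N)$, and all five decision problems are in $\Sigma_2^p$ for both encodings of $k$. The same applies to the counterfactual problems with CNF outputs when $S$ consists of CNFs. Our stronger lower bounds thus concern CNF outputs and, for the counterfactual problems, sets $S$ that are not in CNF.
\end{remark}

\section{Lower Bounds}

In this section we prove the lower bounds for approximation. All three go through the same kind of covering problem, which we introduce first.

\subsection{List Systems}

\begin{definition}
A \textbf{list system} $\cI$ consists of numbers $t,m\ge1$, a finite set $\Gamma$ of \textbf{labels} and a set of \textbf{demands}. A demand is a tuple $(v_1,T_1,\dots,v_t,T_t)$ with $v_i\in\{0,1\}^m$ and $T_i\subseteq\Gamma$, where some $T_i$ is nonempty. We say that \textbf{register} $i$ holds the \textbf{name} $v_i$ and the set $T_i$. A \textbf{choice} is a triple $(i,v,a)\in[t]\times\{0,1\}^m\times\Gamma$. It \textbf{meets} the demand if $v_i=v$ and $a\in T_i$. The numbers $\cov(\cI)$ and $\cov^*(\cI)$ refer to meeting all demands by choices.
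\end{definition}

The \textbf{code} of a demand is an assignment to symbols $x_{i,j,b}$ and $y_{i,a}$, where $i\in[t]$, $j\in[m]$, $b\in\{0,1\}$ and $a\in\Gamma$. It makes $x_{i,j,b}$ true iff the $j$th bit of $v_i$ is $b$, and $y_{i,a}$ true iff $a\in T_i$. A formula $E$, possibly with auxiliary symbols, \textbf{describes} $\cI$ if the restrictions of its models to the code symbols are exactly the codes of demands. If the codes are recognized by a circuit, then introducing one symbol per gate gives a describing CNF of polynomial size. Put
\[A:=\bigvee_{i\in[t]}\Big(\bigwedge_{j\in[m]}(x_{i,j,0}\lor x_{i,j,1})\land\bigvee_{a\in\Gamma}y_{i,a}\Big),\qquad
\lambda_{i,v,a}:=y_{i,a}\land\bigwedge_{j\in[m]}x_{i,j,v(j)}.\]
The terms $\lambda_{i,v,a}$ are exactly the minimal implicants of the monotone formula $A$. A model of $E$ satisfies $\lambda_{i,v,a}$ iff $(i,v,a)$ meets the demand that it codes. In particular $E\vDash A$. Since every implicant of $A$ contains some $\lambda_{i,v,a}$, we also obtain the following.
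\begin{itemize}
\item[$(\ast)$] Covering the models of $E$ by implicants of $A$ takes at least $\cov(\cI)$ terms, and covering them fractionally takes weight at least $\cov^*(\cI)$.
\end{itemize}

A DNF for $A$ must also cover the models of $A\land\neg E$, which mean nothing for $\cI$. The next lemma deals with these models without leaving CNF.

\begin{lemma}\label{lem:cnf}
Let $\cI$ be a list system with $t=2$, described by a CNF $E$ with $M\ge1$ clauses, and let $\ell\ge1$. In time polynomial in $m$, $|\Gamma|$, $\ell$ and the length of $E$, one can compute a CNF $G$ and integers $L\ge1$ and $0\le K\le 2M|\Gamma|2^m$ such that for all $0<\beta\le\cov^*(\cI)$,
\[K^\ell+\frac{\cov(\cI)}{\beta}\Big((K+\beta)^\ell-K^\ell\Big)\ \le\ \frac{\dnf(G)}{L}\ \le\ 2\big(K+\cov(\cI)\big)^\ell.\]
Moreover, $\size(G)$ is at most $\ell$ times a polynomial in $m$, $|\Gamma|$ and the length of $E$.
\end{lemma}
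\begin{proof}
Let $E=C_1\land\dots\land C_M$. With new symbols $z_1,\dots,z_M$, put
\[F:=A\land\bigwedge_{j}(z_j\to\neg C_j)\land\bigwedge_{j<j'}(\neg z_j\lor\neg z_{j'}).\]
As $t=2$, the formula $A$ can be written with $(m+1)^2$ clauses, and $z_j\to\neg C_j$ is a conjunction of clauses of size two. So $F$ is a CNF of polynomial size.

We first analyze the covers of $F$. Let $A_j$ be obtained from $A$ by fixing the symbols of $C_j$ so that $C_j$ is false. Let $\mathcal{P}_j$ be the set of minimal implicants of the monotone function $A_j$, and put $K:=\sum_j|\mathcal{P}_j|$. Each member of $\mathcal{P}_j$ is the restriction of some $\lambda_{i,v,a}$, which gives the bound on $K$. After constants are eliminated, $A_j$ is either constant or a monotone formula in which each symbol occurs once. Hence $|\mathcal{P}_j|$ can be computed by adding at disjunctions and multiplying at conjunctions.

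For $P\in\mathcal{P}_j$, consider the implicant
\[\lambda_{j,P}:=\neg C_j\land P\land\bigwedge_{j'\ne j}\neg z_{j'}\]
of $F$. Call a model of $F$ \emph{regular} if it satisfies $E$. The regular models are exactly the models of $E$ extended by making all $z_j$ false. Every other model of $F$ satisfies some $\lambda_{j,P}$: take the $j$ with $z_j$ true if there is one, and otherwise any $j$ with $C_j$ false. The regular models are covered by the implicants $\lambda_{i,v,a}\land\bigwedge_j\neg z_j$, where $(i,v,a)$ ranges over a cover of $\cI$. Thus
\begin{equation}\label{eq:upper}
\cov(F)\le K+\cov(\cI).
\end{equation}

Let $s_{j,P}$ be the model of $F$ that satisfies $\lambda_{j,P}\land z_j$ and makes all remaining symbols false. Flipping any symbol of $\lambda_{j,P}$ in $s_{j,P}$ falsifies $F$. Indeed, a symbol of $C_j$ violates $z_j\to\neg C_j$, a symbol of $P$ violates $A$ by the minimality of $P$, and $z_{j'}$ violates $\neg z_j\lor\neg z_{j'}$. So every implicant of $F$ that is true at $s_{j,P}$ contains $\lambda_{j,P}$. Such an implicant is false at all other $s_{j',P'}$ and at all regular models. Together with $(\ast)$, this gives $\cov^*(F)\ge K+\beta$.

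Next let $F^h$ be the conjunction of $h$ copies of $F$ on disjoint symbols, with $F^0=\top$. The implicants of $F^h$ are the terms $\lambda\land\lambda'$, where $\lambda$ is an implicant of $F$ and $\lambda'$ is an implicant of $F^{h-1}$. In particular $\cov(F^h)\le\cov(F)^h$. In a fractional cover of $F^h$, the terms whose part $\lambda'$ is true at a given model of $F^{h-1}$ have total weight at least $\cov^*(F)$. Dividing the weights by $\cov^*(F)$ thus yields a fractional cover of $F^{h-1}$. By induction,
\begin{equation}\label{eq:frac}
\cov^*(F^h)\ge(K+\beta)^h.
\end{equation}

Now consider a cover of $F^h$ by terms $\lambda\land\lambda'$. For each of the $K$ models $s_{j,P}$, the terms with $\lambda$ true at $s_{j,P}$ number at least $\cov(F^{h-1})$. These $K$ classes are disjoint from each other and from the class $\mathcal{R}$ of terms with $\lambda$ true at some regular model. By $(\ast)$, every model of $F^{h-1}$ satisfies the part $\lambda'$ of at least $\cov(\cI)$ terms in $\mathcal{R}$. Giving each of these parts the weight $1/\cov(\cI)$ yields a fractional cover of $F^{h-1}$, so by \eqref{eq:frac},
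\[\cov(F^h)\ge K\cov(F^{h-1})+\cov(\cI)(K+\beta)^{h-1}.\]
Starting from $\cov(F^0)=1$ and summing the geometric series, we get
\begin{equation}\label{eq:lower}
\cov(F^\ell)\ge K^\ell+\frac{\cov(\cI)}{\beta}\Big((K+\beta)^\ell-K^\ell\Big).
\end{equation}

Finally, let $L$ be the number of symbols of $F^\ell$, and let $G$ be the conjunction of $F^\ell$ with $L$ new symbols. Then $\cov(G)=\cov(F^\ell)$, and every implicant of $G$ has size between $L$ and $2L$. The claim follows from \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

\subsection{Polynomial Factors}

Fix a $\NEXP$-complete language $\mathcal{L}$ and a verifier for it as in Fact~\ref{fact:pcp}. On an input $w$, let the verifier use $r$ random bits and $q$ queries. In all reductions we may assume that the input is sufficiently long. We need the standard two-prover game in the following form.

\begin{lemma}\label{lem:game}
There are a constant $\kappa>0$ and a predicate $V_w$, computable in time polynomial in $|w|$, with the following properties. For $u\ge1$ let $\Lambda:=(\{0,1\}^q)^u$. Given $X,Y\in(\{0,1\}^r)^u$, say that $(a,b)\in\Lambda^2$ is \textbf{accepted} at $(X,Y)$ if $V_w(X_j,Y_j,a_j,b_j)$ holds for all $j\in[u]$.
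\begin{enumerate}
\item If $w\in\mathcal{L}$, there is a map $a^*$ such that $(a^*(X),a^*(Y))$ is accepted at $(X,Y)$ for all $X,Y$.
\item If $w\notin\mathcal{L}$, there is a distribution on pairs $(X,Y)$, with both marginals uniform, for which the following holds whenever $z\ge1$ and $2^{\kappa u}>2z^2$. For any sets $\Lambda_1(X),\Lambda_2(Y)\subseteq\Lambda$, the probability that both sets have at most $z$ elements and their product contains a pair accepted at $(X,Y)$ is less than $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $u=1$. Let $V_w(X,Y,a,b)$ say that the verifier accepts the answers $a$ on the random string $X$, that it accepts $b$ on $Y$, and that $a_i=b_{i'}$ whenever query $i$ on $X$ and query $i'$ on $Y$ read the same position. A correct proof gives $a^*$, also for larger $u$.

Choose $(X,i)$ uniformly, and then choose $(Y,i')$ uniformly among the pairs that read the same position. Both marginals are uniform. Let $w\notin\mathcal{L}$ and fix strategies for the two provers. Form a proof by taking, at each position, the majority of the second prover's answers over the pairs $(Y,i')$ reading it. For at least half of the strings $X$ the verifier rejects this proof. For such an $X$, the first prover's answer is rejected or differs from the proof at some query. In the latter case, the provers disagree with probability at least $1/(2q)$. The game thus has value at most $1-1/(4q)$.

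For general $u$ we take the product distribution, so the value is at most $2^{-\kappa u}$ by Fact~\ref{fact:raz}. If claim 2 failed, then answering with random elements of $\Lambda_1(X)$ and $\Lambda_2(Y)$ would win with probability at least $1/(2z^2)>2^{-\kappa u}$.
\end{proof}

We begin with flat inputs. Here the product in Lemma~\ref{lem:cnf} serves to dilute the additive cost $K$.

\begin{theorem}\label{thm:flat}
For some $\gamma>0$ and each of the five problems, the $N^\gamma$-gap problem is $\NEXP$-hard on flat inputs with $N\le n^{O(1)}$.
\end{theorem}
\begin{proof}
Put $g:=6|w|$ and choose $u=O(\log g)$ with $2^{\kappa u}>32g^2$ and $|\Lambda|>4g$. Let $t=2$, $m=ru$ and $\Gamma=\Lambda$. The demands of $\cI$ are the tuples $(X,T,Y,T')$ with $T\cup T'\ne\emptyset$ such that every pair $(a,b)$ accepted at $(X,Y)$ has $a\in T$ or $b\in T'$. Since $|\Lambda|$ is polynomial in $|w|$, we can construct a CNF describing $\cI$ in polynomial time. Let it have $M$ clauses.

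Put $B:=2\cdot2^m$. The demands $(X,\Lambda,Y,\emptyset)$ and $(X,\emptyset,Y,\Lambda)$ show that $\cov^*(\cI)\ge B$. If $w\in\mathcal{L}$, then the choices $(i,X,a^*(X))$ give $\cov(\cI)\le B$.

Let $w\notin\mathcal{L}$ and suppose that there is a cover with at most $gB$ choices. Let $\Lambda_i(X)$ be the set of labels $a$ with $(i,X,a)$ in the cover. Then $\EE|\Lambda_1(X)|+\EE|\Lambda_2(Y)|\le2g$, so with probability at least $1/2$ both sets have at most $4g$ elements. In that case the tuple $(X,\Lambda\setminus\Lambda_1(X),Y,\Lambda\setminus\Lambda_2(Y))$ has nonempty sets and is not met, so it is not a demand. This means that $\Lambda_1(X)\times\Lambda_2(Y)$ contains an accepted pair, contradicting Lemma~\ref{lem:game}. Hence $\cov(\cI)>gB$.

Apply Lemma~\ref{lem:cnf} with $\ell:=M|\Gamma|$ and $\beta:=B$. As $K\le\ell B$, we have $(K+B)^\ell\ge2K^\ell$. Apply Lemma~\ref{lem:transfer} to the resulting CNF $G$ and put $k:=3L(K+B)^\ell$. If $w\in\mathcal{L}$, then $\opt\le2L(K+B)^\ell+2\le k$. Otherwise
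\[\opt\ge\dnf(G)>\tfrac{g}{2}L(K+B)^\ell=|w|\,k.\]
Since $N$ is polynomial in $|w|$ and $n\ge|\Gamma|\ge|w|$, the claim follows.
\end{proof}

To approach the factor $n$, we need a label set that is only a constant factor larger than the gap. We achieve this by hashing the answers and using logarithmically many registers.

\begin{theorem}\label{thm:linear}
For some $c>0$ and each of the five problems, the $(cn/\log n)$-gap problem is $\NEXP$-hard.
\end{theorem}
\begin{proof}
Take a circuit, of size $\pi$ polynomial in $|w|$, that computes from $(X_j,Y_j)$ all $4^q$ values $V_w(X_j,Y_j,\cdot,\cdot)$. Let $\sigma$ be the least power of two with $\sigma\ge(r+2q+\pi)^2$, and let $\Gamma:=\{0,1\}^{\log\sigma}$. Choose $u=O(\log\sigma)$ with $2^{\kappa u}>32\sigma^2$ and $|\Lambda|\ge\sigma$. View $\Lambda$ as a field, and let $\mathcal{H}$ consist of the affine maps on $\Lambda$ followed by projection to the first $\log\sigma$ bits, indexed by their two coefficients. For a uniform $h\in\mathcal{H}$, the values $h(a)$ are uniform in $\Gamma$ and pairwise independent.

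\emph{The list system.} The names are the pairs $(X,h)$, so $m=(r+2q)u$. There are $t=2t_0$ registers, where $t_0:=qu+3$. In a demand, each register $i\le t_0$ holds a name $(X,h_i)$ and each register $i>t_0$ holds a name $(Y,h_i)$, for common $X$ and $Y$. We require that some $T_i$ is nonempty and that every pair $(a,b)$ accepted at $(X,Y)$ satisfies
\begin{equation}\label{eq:demand}
h_i(a)\in T_i\text{ for some }i\le t_0,\quad\text{or}\quad h_i(b)\in T_i\text{ for some }i>t_0.
\end{equation}
All such tuples are demands of $\cI$.

We describe $\cI$ by a formula $E$ whose only auxiliary symbols are the gates of $u$ copies of the above circuit. It says that the code is well formed, that the registers share $X$ and $Y$ as required, that the gate values are correct, that some $T_i$ is nonempty, and that \eqref{eq:demand} holds for each accepted $(a,b)\in\Lambda^2$. Acceptance of $(a,b)$ is a conjunction of $u$ gate symbols, and $h_i(a)\in T_i$ is expressed by $\bigvee_{h\in\mathcal{H}}(h_i=h\land y_{i,h(a)})$. As $|\Lambda|$ and $|\mathcal{H}|$ are polynomial, $E$ can be constructed in polynomial time. Since $m=O(\sigma)$, the total number $J$ of code and auxiliary symbols satisfies
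\begin{equation}\label{eq:J}
\sigma\le J\le t(2m+\sigma)+u\pi=O(\sigma\log\sigma).
\end{equation}

\emph{The gap.} Put $B:=t2^m$. If $w\in\mathcal{L}$, the choices $(i,(X,h),h(a^*(X)))$ give $\cov(\cI)\le B$. We claim that $\cov(\cI)>\sigma B/16$ if $w\notin\mathcal{L}$. Suppose that a cover has at most $\sigma B/16$ choices, and let $\Gamma_i(X,h)$ be the set of labels that it chooses for register $i$ and name $(X,h)$. With $i\le t_0$ and $h$ uniform, define
\[\delta_1(X):=\frac{\EE_{i,h}|\Gamma_i(X,h)|}{\sigma},\qquad
\Lambda_1(X):=\Big\{a\in\Lambda:\Pr_{i,h}[h(a)\in\Gamma_i(X,h)]\ge\tfrac12\Big\}.\]
Define $\delta_2(Y)$ and $\Lambda_2(Y)$ in the same way with $i>t_0$. Then $\EE\,\delta_1(X)+\EE\,\delta_2(Y)\le1/8$. So under the distribution of Lemma~\ref{lem:game}, with probability at least $1/2$ both $\delta_1(X)$ and $\delta_2(Y)$ are at most $1/4$. Fix such a pair $(X,Y)$.

Let $z:=|\Lambda_1(X)|$. For $e\in\Gamma$, let $\nu_h(e)$ count the $a\in\Lambda_1(X)$ with $h(a)=e$. Pairwise independence gives $\EE_h\sum_e(\nu_h(e)-z/\sigma)^2\le z$. By the Cauchy--Schwarz inequality,
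\[\frac z2\le\EE_{i,h}\sum_{e\in\Gamma_i(X,h)}\nu_h(e)\le\delta_1(X)z+\sqrt{\delta_1(X)\sigma z}\le\frac z4+\frac{\sqrt{\sigma z}}2.\]
Thus $|\Lambda_1(X)|\le4\sigma$, and likewise $|\Lambda_2(Y)|\le4\sigma$.

Now choose $h_1,\dots,h_t$ independently. Let $T_i$ be the complement of $\Gamma_i(X,h_i)$ for $i\le t_0$ and of $\Gamma_i(Y,h_i)$ for $i>t_0$. By the inequality of arithmetic and geometric means, a fixed $a\notin\Lambda_1(X)$ has $h_i(a)\notin T_i$ for all $i\le t_0$ with probability at most $2^{-t_0}$. The probability that some such $a$ exists is therefore at most $2^{qu-t_0}=1/8$. The same holds for $b\notin\Lambda_2(Y)$ and $i>t_0$. Similarly, the probability that $T_1,\dots,T_{t_0}$ are all empty is at most $\delta_1(X)^{t_0}\le1/4$. Fix $h_1,\dots,h_t$ avoiding these three events. The resulting tuple is not met by the cover, so it is not a demand. Hence some accepted pair violates \eqref{eq:demand}, and this pair must lie in $\Lambda_1(X)\times\Lambda_2(Y)$. This contradicts Lemma~\ref{lem:game} and proves the claim.

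\emph{The formula.} With $2J$ new symbols, put
\[R:=\bigwedge_{j\in[J]}(z_j\leftrightarrow\neg z'_j),\qquad G:=A\land(\neg E\lor R).\]
If an implicant of $G$ is true at a model of $E\land R$, then it mentions all symbols of $R$, because flipping any one of them falsifies $G$. Applying $(\ast)$ to each of the $2^J$ models of $R$ gives $\dnf(G)\ge2J2^J\cov(\cI)$. Conversely, we obtain a DNF for $G$ by taking one term of size $J$ for each model of $A\land\neg E$, and the conjunction of each model of $R$ with each $\lambda_{i,v,a}$ from a cover of $\cI$. So $\dnf(G)\le J2^J(1+3\cov(\cI))$.

Apply Lemma~\ref{lem:transfer} to $G$ and put $k:=5J2^JB$. If $w\in\mathcal{L}$, then $\opt\le k$, and otherwise $\opt>(\sigma/40)k$. Since $3J\le n\le3J+1$, we have $\sigma=\Omega(n/\log n)$ by \eqref{eq:J}.
\end{proof}

\subsection{Exponential Factors}

Lemma~\ref{lem:cnf} amplifies a gap exponentially if the gap holds against \emph{fractional} covers. We construct such a gap from a quantified Boolean formula. The labels will be polynomials of constant degree over a small field, which keeps $\Gamma$ polynomial in size.

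\begin{lemma}\label{lem:qbf}
From a closed quantified Boolean formula $\Phi$, one can compute in polynomial time a number $D\ge1$ and a CNF describing a list system $\cI$ with $t=2$, such that $D$, $m$ and $|\Gamma|$ are polynomial in $|\Phi|$ and the following hold. If $\Phi$ is true, then $\cov(\cI)\le D2^m$. If $\Phi$ is false, then $\cov^*(\cI)\ge(D+\frac12)2^m$.
\end{lemma}
\begin{proof}
We may assume that $\Phi=Q_1p_1\dots Q_rp_r\,\xi$, where $\xi$ is a CNF in which each symbol occurs at most three times. To ensure the latter, replace the occurrences of each symbol by new symbols, quantify these existentially innermost, and tie them to the original by a cycle of implications.

Put $D:=r(r+1)$ and let $\FF$ be a field of characteristic two with $6D\le|\FF|<12D$. Identify $\FF^r$ with $\{0,1\}^m$. Reading $p_i$ as $X_i$ and $\neg p_i$ as $1-X_i$, let
\[f_0:=\prod_{C\in\xi}\Big(1-\prod_{l\in C}(1-l)\Big)\in\FF[X_1,\dots,X_r].\]
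Following Shen~\cite{shen}, define $f_1,\dots,f_D$ by steps of the form
\[f_j=g_j\big(X_{i_j},\,f_{j-1}|_{X_{i_j}=0},\,f_{j-1}|_{X_{i_j}=1}\big).\]
Here $g_j(z,a,b)$ is $(1-z)a+zb$ for a linearization, $ab$ for a universal quantifier and $a+b-ab$ for an existential one. For $i=r,\dots,1$ in turn, we first linearize all $r$ variables and then apply the step for $Q_i$ to $X_i$. Every $f_j$ has degree at most $3$ in each variable: this holds for $f_0$, a linearization raises no degree, and quantifier steps are applied only to multilinear polynomials. On Boolean points, linearizations change nothing and quantifier steps evaluate the quantifiers. So $f_D$ is the constant $1$ if $\Phi$ is true and the constant $0$ otherwise.

Let $\Pi$ be the set of univariate polynomials over $\FF$ of degree at most $3$. For $j\in[D]$, $v\in\FF^r$ and $P\in\Pi$, put
\[P_{j,v}(Z):=f_{j-1}(v[i_j:=Z])\in\Pi,\qquad \val_j(v,P):=g_j(v_{i_j},P(0),P(1)).\]
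Then $\val_j(v,P_{j,v})=f_j(v)$.

Let $\Gamma:=[D]\times\Pi$. Odd levels $j$ use register $1$ and even levels use register $2$. We write $[j,v,U]$ to say that the register of level $j$ holds the name $v$ and the set $\{j\}\times U$. A register that is not mentioned holds the name $0$ and the empty set. For all $v\in\FF^r$, the demands are
\begin{enumerate}
\item[(a)] $[j,v,\Pi]$, for $j\in[D]$;
\item[(b)] $[1,v,\{P_{1,v}\}]$;
\item[(c)] $[j,v,\{P:P(z)=a\}]$ together with $[j-1,v',\{P:\val_{j-1}(v',P)\ne a\}]$, for $2\le j\le D$ and $z,a\in\FF$, where $v':=v[i_j:=z]$;
\item[(d)] $[D,v,\{P:\val_D(v,P)=1\}]$.
\end{enumerate}
Each of these has a nonempty set; in (d) it contains the constant $1$. The polynomial $P_{1,v}$ can be computed directly from $\xi$. So demands can be recognized in polynomial time, and we obtain a describing CNF.

Denote by $\langle j,v,P\rangle$ the choice of the label $(j,P)$ for the name $v$ in the register of level $j$. If $\Phi$ is true, then the $D2^m$ choices $\langle j,v,P_{j,v}\rangle$ form a cover. For (c), this is because $P_{j,v}(z)=f_{j-1}(v')=\val_{j-1}(v',P_{j-1,v'})$.

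Now let $\Phi$ be false and consider a fractional cover. Let $\mu(j,v)$ be the total weight of the choices $\langle j,v,P\rangle$, and let $e(j,v)$ be the total weight of those with $P\ne P_{j,v}$. With $v$ uniform, put
\[\eta_j:=\EE_v\,\mu(j,v)-1,\qquad e_j:=\EE_v\,e(j,v).\]
By (a) we have $\eta_j\ge0$, and by (b) we have $e_1\le\eta_1$. Since $f_D=0$, (d) gives $e_D\ge1$.

For $j\ge2$, use (c) with $a=f_{j-1}(v')$. The choices of level $j-1$ that meet this demand have weight at most $e(j-1,v')$. The choices of level $j$ that meet it are those with $P(z)=P_{j,v}(z)$, and each $P\ne P_{j,v}$ has this property for at most three values of $z$. Put $\alpha:=1-3/|\FF|$. Averaging over $z$ gives
\[\mu(j,v)-\alpha\,e(j,v)+\EE_z\,e(j-1,v[i_j:=z])\ge1.\]
If $v$ and $z$ are uniform, then so is $v[i_j:=z]$. Hence $\alpha e_j\le\eta_j+e_{j-1}$, and by induction $\alpha^je_j\le\eta_1+\dots+\eta_j$. As $e_D\ge1$ and $\alpha^D\ge1-3D/|\FF|\ge1/2$, the total weight is at least $2^m\sum_j(1+\eta_j)\ge(D+\frac12)2^m$.
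\end{proof}

\begin{theorem}\label{thm:pspace}
For every $0<\varepsilon<1$ and each of the five problems, the $2^{N^{1-\varepsilon}}$-gap problem is $\PSPACE$-hard on flat inputs.
\end{theorem}
\begin{proof}
Given $\Phi$, apply Lemmas~\ref{lem:qbf}, \ref{lem:cnf} and~\ref{lem:transfer} in turn, with $\ell:=|\Phi|^C$ for a constant $C$ chosen below. Put $B:=K+D2^m$ and $k:=3LB^\ell$. If $\Phi$ is true, then $\opt\le2LB^\ell+2\le k$.

If $\Phi$ is false, use $\beta:=(D+\frac12)2^m$ and note that $\cov(\cI)\ge\beta$. With $\pi:=4M|\Gamma|+2D$ we have $B\le\pi2^{m-1}$, so
\[\opt\ge L(B+2^{m-1})^\ell\ge LB^\ell(1+1/\pi)^\ell\ge\tfrac13\,2^{\ell/\pi}\,k.\]
There is a constant $C_0$, independent of $C$, such that $\pi\le|\Phi|^{C_0}$ and $N\le|\Phi|^{C+C_0}$ for all sufficiently long $\Phi$. Choose $C$ with $(1-\varepsilon)(C+C_0)<C-C_0$. Then $\frac132^{\ell/\pi}>2^{N^{1-\varepsilon}}$ for all sufficiently long $\Phi$.
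\end{proof}

\section{Upper Bounds}

We now show that neither range of hardness can be extended much. We first express all five problems as set cover problems and then give two algorithms.

\subsection{Explanations as Covers}

Given formulas $\alpha_1,\beta_1,\alpha_2,\beta_2$, consider the task of finding CNFs of least total size with
\[\alpha_1\vDash\theta\land\chi\vDash\beta_1\quad\text{and}\quad\alpha_2\vDash\theta'\land\chi\vDash\beta_2.\]
It is solvable iff $\alpha_1\vDash\beta_1$ and $\alpha_2\vDash\beta_2$. Problems 1 and 2 of Definition~\ref{def:problems} have this form, and problem 3 is the case $(\varphi,\neg\psi,\top,\top)$. In problems 4 and 5, we have $\opt=0$ if $S$ is unsatisfiable and $\opt=\infty$ if $S\nvDash\varphi\land\neg\psi$. Otherwise $\opt$ is the minimum, over all assignments $s'$ viewed as terms, of the optimum for $(S,\varphi\land\neg\psi,s',\neg\varphi\land\psi)$ or for $(S,S,s',\neg\varphi\land\psi)$, respectively.

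A solvable task is a set cover instance with universe
\[U:=\{(i,s):i\in\{1,2\},\ s\nvDash\beta_i\}.\]
Its family $\mathcal{S}$ has one member for each pair $(I,C)$, where $\emptyset\ne I\subseteq\{1,2\}$ and $C$ is a clause with $\alpha_i\vDash C$ for all $i\in I$. This member has cost $\size(C)$ and contains the $(i,s)\in U$ with $i\in I$ and $s\nvDash C$. The three values of $I$ correspond to placing $C$ in $\theta$, $\theta'$ or $\chi$.

We select all members of cost $0$ and delete them together with their elements. If no element remains, the optimum is $0$. Otherwise we have an instance with
\[1\le|U|\le2^{n+1},\qquad|\mathcal{S}|\le3^{n+1},\qquad\text{and all costs in }[n].\]
All of the above case distinctions, as well as membership in $U$ and $\mathcal{S}$, can be decided in polynomial time with an $\NP$ oracle.

To solve the $\rho$-gap problem, it is enough to compute a number $a$ such that the least cost of a cover lies in $[a,\rho a]$, and to accept iff $a\le k$. In problems 4 and 5 we accept iff this happens for some $s'$. This adds an existential quantifier, which stays within both $\PSPACE$ and $\PH$. If $n$ is below a fixed constant, we compute $\opt$ exactly in polynomial time.

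\subsection{Estimating the Optimum}

\begin{theorem}\label{thm:inpspace}
For each of the five problems, the $n$-gap problem is in $\PSPACE$.
\end{theorem}
\begin{proof}
The set cover instance has length $2^{O(n)}$, and each of its bits can be computed in polynomial space. Run the algorithm of Fact~\ref{fact:lp}(b), recomputing input bits when they are needed. In polynomial space, this gives a number $a$ such that the least fractional cost lies in $[a,1.1a]$. By Fact~\ref{fact:lp}(a), the least cost of a cover lies between $a$ and $1.1(1+(n+1)\ln2)a$. The latter is at most $na$ for $n\ge8$.
\end{proof}

For the factor $2^{\varepsilon n}$, a constant number of rounds of approximate counting suffices. The two nested thresholds in the following proof are taken from \cite{kw}.

\begin{theorem}\label{thm:inph}
For every $\varepsilon>0$ and each of the five problems, the $2^{\varepsilon n}$-gap problem is in $\PH$.
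\end{theorem}
\begin{proof}
Put $d:=\lceil5/\varepsilon\rceil$ and $b:=2^{\lceil(2n+2)/d\rceil}$, so that $|U|,|\mathcal{S}|\le b^d$. Start with $W:=U$ and perform phases $j=d-1,\dots,0$. At the start of phase $j$, put $W_j:=W$ and $H:=\mathcal{S}$. Then, for $i=d-1,\dots,0$, perform the two updates
\begin{align*}
H&:=\{T\in H:\#(T\cap W)\ge b^j\},\\
W&:=\big\{e\in W:\#\{T\in H:e\in T\}<b^i\big\}
\end{align*}
in this order, with $\#$ as in Fact~\ref{fact:count}. There are only $2d^2$ updates, so by induction, membership in each of the sets that arise is in $\PH$. Note that $\#X=0$ iff $X$ is empty.

We claim that $|T\cap W_j|<2b^{j+1}$ for all $T\in\mathcal{S}$ and all $j$. This is clear for $j=d-1$. During phase $j$, a set $T$ is either removed from $H$, in which case $|T\cap W|<2b^j$ from then on, or it stays in $H$, in which case all its elements leave $W$ by the end of step $i=0$. This proves the claim. In phase $0$ both alternatives give $T\cap W=\emptyset$, so $W$ is empty at the end. By the claim, every cover has at least
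\[\mu:=\max_j\frac{|W_j|}{2b^{j+1}}\]
members, and hence cost at least $\mu$.

Consider step $i$ of phase $j$, just after $H$ has been updated. Each $e\in W$ lies in fewer than $2b^{i+1}$ members of $H$. For $i=d-1$ this follows from $|\mathcal{S}|\le b^d$, and otherwise from the preceding update of $W$. Each member of $H$ contains at least $b^j$ elements of $W$. Double counting gives $|H|b^j\le2b^{i+1}|W_j|$. Add the weight $b^{-i}$ to each member of $H$. This covers fractionally all elements removed in this step, and the added weight is at most $2b^{1-j}|W_j|\le4b^2\mu$.

Summing over all steps gives a fractional cover of weight at most $4d^2b^2\mu$. By Fact~\ref{fact:lp}(a), there is a cover of cost at most $4n(n+2)d^2b^2\mu$. Finally, the number $a:=\max_j\#W_j/(2b^{j+1})$ lies in $[\mu/2,\mu]$ and is computable in polynomial time with an oracle in $\PH$. It estimates the least cost within the factor $8n(n+2)d^2b^2=O(n^22^{4\varepsilon n/5})$, which is at most $2^{\varepsilon n}$ for large $n$.
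\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

We determined the complexity of all five propositional problems of \cite{source} with CNF outputs, for both unary and binary size bounds. We also showed that, as the permitted error grows, estimating the size of a shortest explanation passes from $\NEXP$ through $\PSPACE$ into the polynomial hierarchy. Three questions remain. The first is whether $\NEXP$-hardness holds for a factor $\Omega(n)$. The second is where this threshold lies for flat inputs, where we have only a small polynomial factor. The third is whether the level of the hierarchy in Theorem~\ref{thm:inph} must grow as $\varepsilon$ tends to $0$.

\begin{thebibliography}{99}

\bibitem{allender} E.~Allender, L.~Hellerstein, P.~McCabe, T.~Pitassi and M.~Saks. Minimizing disjunctive normal form formulas and $\mathrm{AC}^0$ circuits given a truth table. \emph{SIAM J. Comput.}, 38(1), 2008.

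\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.

\bibitem{bfl} L.~Babai, L.~Fortnow and C.~Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Comput. Complexity}, 1, 1991.

\bibitem{bghsv} E.~Ben-Sasson, O.~Goldreich, P.~Harsha, M.~Sudan and S.~Vadhan. Short PCPs verifiable in polylogarithmic time. In \emph{CCC}, 2005.

\bibitem{bu} D.~Buchfuhrer and C.~Umans. The complexity of Boolean formula minimization. \emph{J. Comput. Syst. Sci.}, 77(1), 2011.

\bibitem{chvatal} V.~Chv\'atal. A greedy heuristic for the set-covering problem. \emph{Math. Oper. Res.}, 4(3), 1979.

\bibitem{dick} K.~Dick and C.~Umans. Improved inapproximability factors for some $\Sigma_2^p$ minimization problems. ECCC TR09-107, 2009.

\bibitem{feldman} V.~Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. In \emph{STOC}, 2006.

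\bibitem{fiku} L.~Fortnow, R.~Impagliazzo, V.~Kabanets and C.~Umans. On the complexity of succinct zero-sum games. \emph{Comput. Complexity}, 17(3), 2008.

\bibitem{source} T.~Geibinger, R.~Jaakkola, A.~Kuusisto, X.~Liu and M.~Vilander. Why this and not that? A logic-based framework for contrastive explanations. arXiv:2507.08454, 2025.

\bibitem{gimpel} J.~F. Gimpel. A method of producing a Boolean function having an arbitrarily prescribed prime implicant table. \emph{IEEE Trans. Electronic Computers}, 14, 1965.

\bibitem{ghm} J.~Goldsmith, M.~Hagen and M.~Mundhenk. Complexity of DNF minimization and isomorphism testing for monotone formulas. \emph{Inf. Comput.}, 206(6), 2008.

\bibitem{ikm} T.~Ito, H.~Kobayashi and K.~Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. In \emph{CCC}, 2009.

\bibitem{jaakkola} R.~Jaakkola. Propositional formula minimization is $\Sigma_2^p$-complete under many-one reductions. arXiv:2610.34516, 2026.

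\bibitem{ks} S.~Khot and R.~Saket. Hardness of minimizing and learning DNF expressions. In \emph{FOCS}, 2008.

\bibitem{kw} F.~Kuhn and R.~Wattenhofer. Constant-time distributed dominating set approximation. \emph{Distrib. Comput.}, 17(4), 2005.

\bibitem{lovasz} L.~Lov\'asz. On the ratio of optimal integral and fractional covers. \emph{Discrete Math.}, 13, 1975.

\bibitem{ln} M.~Luby and N.~Nisan. A parallel approximation algorithm for positive linear programming. In \emph{STOC}, 1993.

\bibitem{ly} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM}, 41(5), 1994.

\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.

\bibitem{shamir} A.~Shamir. IP = PSPACE. \emph{J. ACM}, 39(4), 1992.

\bibitem{shen} A.~Shen. IP = PSPACE: simplified proof. \emph{J. ACM}, 39(4), 1992.

\bibitem{stockmeyer} L.~Stockmeyer. On approximation algorithms for \#P. \emph{SIAM J. Comput.}, 14(4), 1985.

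\bibitem{umans99} C.~Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In \emph{FOCS}, 1999.

\bibitem{umans01} C.~Umans. The minimum equivalent DNF problem and shortest implicants. \emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\end{thebibliography}

\end{document}
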